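\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\half{\frac{1}{2}}
\def\spr{\mathrm{spr}}
\def\supp{\mathrm{supp}}
\def\diag{\mathrm{diag}}
\def\re{\mathrm{Re}\,}
\def\iu{\mathrm{i}}
\def\klin{\kappa_{\mathrm{lin}}}

\title{Coordinate Descent and Dykstra's Algorithm: \\ Multi-Cycle Rates and Optimal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear rate of cyclic coordinate descent for regularized regression, and hence of Dykstra's algorithm for the dual problem. The best available finite-time bounds control a single cycle through an operator norm. We prove that over many cycles this norm can be replaced by a numerical radius, at the price of a universal constant factor. The result allows arbitrary separable convex penalties, holds from the first iteration, and covers the lasso with more variables than observations. The new rate is strictly smaller for every design whose blocks are not mutually orthogonal, and with $d$ blocks it can lower the guaranteed number of cycles by a factor of order $d^2$. We also determine exactly the worst asymptotic rate for the lasso in terms of the two quantities used by Tibshirani (2017), the size of the active set and the smallest eigenvalue of its Gram matrix. For all values of these quantities, it is attained by a design with equal correlations.
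\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $y\in\R^n$, let $X\in\R^{n\times p}$ be divided into column blocks $X_i\in\R^{n\times p_i}$, $i=1,\ldots,d$, and let $h_i:\R^{p_i}\to\R\cup\{\infty\}$ be closed, proper and convex. We consider {\it cyclic (block) coordinate descent} for the {\it regularized regression problem}
\begin{equation}
\label{eq:reg}
\min_{w\in\R^p}\; F(w)=\half\|y-Xw\|_2^2+\sum_{i=1}^d h_i(w_i).
\end{equation}
When the penalties are support functions, this method is {\it Dykstra's algorithm} applied to the dual of \eqref{eq:reg}. \citet{tibshirani2017} proved this for general $X$ and used it to obtain a linear rate for the lasso, where $p_i=1$ and $h_i=\lambda|\cdot|$. Writing $\Sigma=X^TX$ and $\|v\|_\Sigma^2=v^T\Sigma v$, his Theorem 2 bounds the error of the iterates $w^{(k)}$, for $X$ in general position and all large $k$, by
\begin{equation}
\label{eq:old}
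\frac{\|w^{(k+1)}-\hat w\|_\Sigma}{\|w^{(k)}-\hat w\|_\Sigma}\le\bigg(\frac{a^2}{a^2+\mu}\bigg)^{1/2},
\qquad \mu=\frac{\lambda_{\min}(X_A^TX_A)}{\max_{i\in A}\|X_i\|_2^2}.
\end{equation}
Here $\hat w$ is the solution, $A$ is its support, and $a=|A|$.

Since then, the worst contraction over {\it one} cycle has been characterized exactly, and finite-time bounds have been derived from it \citep{gladin2026,park2026}. However, the point reached by a worst cycle need not be a bad starting point for the next one, so iterating a sharp one-cycle bound can be very wasteful. For a linear iteration, one avoids this loss by passing to the spectral radius. Coordinate descent with nonsmooth penalties is not linear, and a different tool is needed. Our contributions are as follows.

\begin{enumerate}
\item In Section \ref{sec:general} we prove a finite-time linear rate, for arbitrary convex penalties, that is governed by a numerical radius. It is strictly smaller than the one-cycle rate unless the blocks are mutually orthogonal. On some designs it guarantees $O(d^2)$ cycles per digit of accuracy where the one-cycle bound needs order $d^4$.
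\item We show in the same section that the new rate is asymptotically exact for every rank-deficient design with a vanishing ridge term. It is also asymptotically optimal, including its leading constant, as a function of $d$ and the smallest eigenvalue.
\item In Section \ref{sec:lasso} we apply it to the lasso, for every response $y$ and with no restriction on $n$ and $p$.
\item Also in Section \ref{sec:lasso}, we lower the constant in \eqref{eq:old} to the exact worst one-cycle ratio, and we find the exact worst asymptotic rate, for every $a$ and $\mu$.
\end{enumerate}

\section{Preliminaries and earlier rates}
\label{sec:prelim}

\paragraph{Coordinate descent and Dykstra's algorithm.}
Throughout, each $X_i$ has full column rank, problem \eqref{eq:reg} has a solution $\hat w$, and $w^{(0)}$ is any point with $F(w^{(0)})<\infty$. Cycle $k=1,2,3,\ldots$ computes
\begin{equation}
\label{eq:cd}
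w_i^{(k)}=\argmin_{w_i\in\R^{p_i}}\;F\big(w_1^{(k)},\ldots,w_{i-1}^{(k)},w_i,w_{i+1}^{(k-1)},\ldots,w_d^{(k-1)}\big),\quad i=1,\ldots,d.
\end{equation}
We write $u_i^{(k)}$ for the residual $y-Xw$ just after the $i$th of these updates, and set
$$
\hat u=y-X\hat w,\qquad e_k=w^{(k)}-\hat w,\qquad G_k=F(w^{(k)})-F(\hat w).
$$
Suppose $h_i$ is the support function of a closed convex set $D_i\ni0$ and $w^{(0)}=0$. Then the $u_i^{(k)}$ are Dykstra's iterates for projecting $y$ onto $\bigcap_i\{u:X_i^Tu\in D_i\}$, and $\hat u$ is the projection \citep{han1988,gaffke1989,tibshirani2017}. Since $\|u_d^{(k)}-\hat u\|_2^2=\|e_k\|_\Sigma^2\le2G_k$, our bounds apply to both algorithms.

Split the Gram matrix as
$$
\Sigma=D+L+L^T,
$$
with $D$ block diagonal and $L$ strictly block lower triangular. With no penalty, \eqref{eq:cd} is the Gauss--Seidel iteration $e_k=Te_{k-1}$, where $T=-(D+L)^{-1}L^T$. We denote its spectral radius by $\spr(T)$.

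\paragraph{Asymptotic rates.}
The bound \eqref{eq:old} adapts a result of \citet{iusem1990}. Theorem 3 of \citet{tibshirani2017}, adapting \citet{deutsch1994}, gives a second constant based on a product of angles. Both are upper bounds on the $\Sigma$-norm of the Gauss--Seidel matrix of the active columns. Under a nondegeneracy condition the lasso iteration is eventually linear, and its local rate is then governed by the spectral radius of that matrix \citep{klopfenstein2020}. \citet{sun2021} and \citet{lee2019} studied the {\it equal-correlation} matrix
$$
\Sigma_{d,\mu}=\mu I+(1-\mu)\mathbf{1}\mathbf{1}^T\in\R^{d\times d},
$$
on which the number of cycles can be of order $d^2/\mu$. Thus \eqref{eq:old} has the right order in the worst case. To our knowledge, the exact worst case has not been determined before.

\paragraph{Finite-time rates.}
Global linear rates were obtained from error bounds by \citet{wang2014} and \citet{pang2017}, and from strong convexity by \citet{li2018}. The sharpest explicit bounds we know of take the following form. Call a symmetric $M\succeq0$ a {\it growth matrix} if
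$$
\|e_k\|_M^2\le2G_k\quad\text{for all }k\ge0.
$$
The matrices $0$ and $\Sigma$ always qualify. For $\tau\in[0,1)$ with $\Sigma+\tau M\succ0$, we then have
\begin{equation}
\label{eq:onecycle}
G_k\le\frac{\bar\kappa}{\bar\kappa+1-\tau}\,G_{k-1},
\qquad
\bar\kappa=\max_{v\in\R^p\setminus\{0\}}\frac{\|D^{-1/2}Lv\|_2^2}{v^T(\Sigma+\tau M)v}.
\end{equation}
\citet{gladin2026} proved this for box constraints, in a form that also allows several solutions. \citet{park2026} found the sharp one-cycle factor for a general convex term, and obtained the case $\tau=0$ of \eqref{eq:onecycle} for all separable penalties. That case cannot be improved, since
\begin{equation}
\label{eq:xz}
\|T\|_\Sigma^2=\frac{\bar\kappa}{\bar\kappa+1}\qquad\text{when $\Sigma\succ0$ and $\tau=0$}
\end{equation}
by the identity of \citet{xu2002}. See also \citet{yu2026} for tight bounds on the Kaczmarz method. Values $\tau>1/2$ never help in \eqref{eq:onecycle}, because $(1-\tau)v^T(\Sigma+\tau M)v$ is nonincreasing on that range.

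\section{Coordinate descent for general penalties}
\label{sec:general}

Our first result replaces the norm of $Lv$ in \eqref{eq:onecycle} by the size of its component along $v$. The maximum must now be taken over complex vectors. All proofs are in the appendix.

\begin{theorem}[\textbf{Multi-cycle rate}]
\label{thm:main}
Let $M$ be a growth matrix, and let $\tau\in[0,1/2]$ satisfy $\Sigma+\tau M\succ0$. Define
\begin{equation}
\label{eq:kappa}
\kappa=\max_{v\in\C^p\setminus\{0\}}\frac{|v^*Lv|^2}{(v^*Dv)\,\big(v^*(\Sigma+\tau M)v\big)}.
\end{equation}
Then coordinate descent \eqref{eq:cd} satisfies
\begin{equation}
\label{eq:main}
G_k\le42\,\bigg(\frac{\kappa}{\kappa+1-\tau}\bigg)^kG_0,\quad k=1,2,3,\ldots,
\end{equation}
and 42 can be replaced by 14 when $\tau=0$. Moreover, $\kappa<\bar\kappa$ whenever $L\ne0$.
\end{theorem}

Thus $O((1+\kappa)\log(1/\epsilon))$ cycles reduce the suboptimality by a factor $\epsilon\le1/2$. In the rest of this section we take $\Sigma\succ0$ and $\tau=0$. Then $\kappa$ depends on the design alone, and \eqref{eq:main} holds for every response, penalty and starting point.

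\begin{theorem}[\textbf{Eigenvalue bounds}]
\label{thm:eig}
Let $d\ge2$, and let $\mu_1\le\mu_2$ be the two smallest eigenvalues of $D^{-1/2}\Sigma D^{-1/2}$. For any $\mu\in(0,1)$ with $\mu\le\mu_1$,
\begin{equation}
\label{eq:eig1}
\kappa\le\frac{(1-\mu)^2}{4\mu\sin^2(\pi/d)}+(1-\mu)d.
\end{equation}
In addition,
\begin{equation}
\label{eq:eig2}
\kappa\le\frac1{4\mu_1}+\frac{d^2}{\mu_2}.
\end{equation}
\end{theorem}

To assess sharpness, define $\klin$ by $\spr(T)^2=\klin/(\klin+1)$. The zero penalty shows that no bound of the form \eqref{eq:main} can hold for all penalties with a constant below $\klin$, whatever its prefactor. In particular, $\klin\le\kappa\le\bar\kappa$.

\begin{theorem}[\textbf{Sharpness and separation}]
\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Sigma_0$ be any singular Gram matrix with identity diagonal blocks, and let $\Sigma=(1-\epsilon)\Sigma_0+\epsilon I$. Then $\klin/\kappa\to1$ as $\epsilon\to0$.
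\item[(b)] For $\Sigma=\Sigma_{d,\mu}$ with blocks of size 1, the ratio of $\klin$ to the right side of \eqref{eq:eig1} tends to 1 as $\mu\to0$ with $d\ge2$ fixed, and also as $d\to\infty$ with $\mu$ fixed.
\item[(c)] For each even $d$ there is a design with $d$ blocks of size 1 for which $\kappa\le4d^2$ and $\bar\kappa\ge d^4/8$.
\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{The role of the second eigenvalue}]
In \eqref{eq:old}, the square of the number of coordinates is divided by the smallest eigenvalue. By \eqref{eq:eig2}, it need only be divided by the second smallest. A single near-collinearity among the predictors therefore does not incur the factor $d^2$, for any penalty. The example in (c) shows that one-cycle bounds cannot detect this.
\end{remark}

\begin{remark}[\textbf{Ridge terms}]
Up to scale, the matrices in (a) are those obtained by adding a small ridge penalty to a standardized design with dependent columns, as in the elastic net with $p>n$. For each such design, (a) and Theorem \ref{thm:main} say that no further separable convex penalty can make the global rate worse, to first order, than the spectral rate of ridge regression.
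\end{remark}

\begin{remark}[\textbf{Origins of the method}]
The quantity $v^*Lv$ is familiar from eigenvalue estimates for linear relaxation methods \citep{young1971}, and numerical ranges of products of linear projections were studied by \citet{delyon1999} and \citet{swartworth2023}. To handle the penalty we use a convexity inequality of the type introduced by \citet{zames1968}, in the weighted ``off-by-one'' form of \citet{lessard2016}. The new observations are that for coordinate descent this inequality leads exactly to \eqref{eq:kappa}, and that a theorem of \citet{ando1973} then yields a prefactor independent of the problem.
\end{remark}

\section{Optimal constants for the lasso}
\label{sec:lasso}

Now let $d=p$ and $h_i=\lambda|\cdot|$ with $\lambda>0$. Define the margins and the equicorrelation set by
$$
\delta_i=\lambda-|X_i^T\hat u|\ge0,\qquad E=\{i:\delta_i=0\}.
$$
We assume only that $X_E$ has full column rank, so $p$ may be much larger than $n$. If the columns of $X$ are in general position, this assumption holds for every $y$, and $E=\supp(\hat w)$ for almost every $y$ \citep{tibshirani2013}.\footnote{The proof of \eqref{eq:old} in \citet{tibshirani2017} uses $E=A$. For the remaining $y$, one does need $E$ in place of $A$. Take two unit columns with inner product $c\in(0,1)$, and $y=\hat u+X_2$ with $X^T\hat u=(\lambda,\lambda)$. Then $\hat w=(0,1)$, and the iterates from zero are $w^{(k)}=(c^{2k-1},1-c^{2k})$. The error ratio is $c^2$, which exceeds the value $2^{-1/2}$ given by $A=\{2\}$ when $c$ is near 1.}

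Let $k_0\ge0$ be the first index such that, for all $k\ge k_0$, we have $w_i^{(k)}=0$ for $i\notin E$ and $w_i^{(k)}X_i^T\hat u\ge0$ for $i\in E$. Variables in $E$ may still enter and leave the support after $k_0$.

\begin{theorem}[\textbf{Finite-time rate for the lasso}]
\label{thm:lasso}
Suppose $X_E$ has full column rank and $G_0>0$. Then \eqref{eq:main} holds for every $\tau\in(0,1/2]$ with
$$
M=\Sigma+\frac2{G_0}\diag(\delta_1^2,\ldots,\delta_p^2).
$$
The index $k_0$ is at most the first $k\ge1$ with $2G_{k-1}<\Delta^2$, where $\Delta$ is the smallest of the numbers $\delta_i/\|X_i\|_2$, $i\notin E$, and $2\lambda/\|X_i\|_2$, $i\in E$. Finally, if $\kappa_E$ is the constant \eqref{eq:kappa} of the design $X_E$ with $\tau=0$ (and $\kappa_\emptyset=0$), then
\begin{equation}
\label{eq:lasso}
\|w^{(k)}-\hat w\|_\Sigma^2\le14\,\bigg(\frac{\kappa_E}{\kappa_E+1}\bigg)^{k-k_0}\|w^{(k_0)}-\hat w\|_\Sigma^2,\quad k>k_0.
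\end{equation}
\end{theorem}

The idea of building $M$ from the margins is taken from \citet{gladin2026}. We next optimize over all designs with given $a$ and $\mu$. For $a\ge2$ and $\mu\in(0,1)$, let $\theta$ be the unique solution in $(0,\pi/a)$ of $\sin(a\theta)=\mu\sin((a-1)\theta)$, and define
\begin{align*}
q_a(\mu)&=\frac{1-\mu}{\sqrt{1-2\mu\cos\theta+\mu^2}},\\
\rho_a(\mu)&=\max\big\{|x|^{-a}:\;x\in\C,\;1+(1-\mu)(x+x^2+\cdots+x^{a-1})=0\big\}.
\end{align*}

\begin{theorem}[\textbf{Optimal constants}]
\label{thm:opt}
Let $a=|E|\ge2$, and let $\mu\in(0,1)$ satisfy $X_E^TX_E\succeq\mu\,\diag(\|X_i\|_2^2:i\in E)$. Then, for every $y$,
\begin{equation}
\label{eq:q}
\|w^{(k+1)}-\hat w\|_\Sigma\le q_a(\mu)\,\|w^{(k)}-\hat w\|_\Sigma,\quad k\ge k_0.
\end{equation}
If $E=\supp(\hat w)$, then also
\begin{equation}
\label{eq:rho}
\limsup_{k\to\infty}\|w^{(k)}-\hat w\|_\Sigma^{1/k}\le\rho_a(\mu).
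\end{equation}
For every $a$ and $\mu$, both constants are attained by lasso problems with $X^TX=\Sigma_{a,\mu}$. Equality holds in \eqref{eq:q} at $k=k_0=0$ for a suitable $w^{(0)}\ne\hat w$, and in \eqref{eq:rho} for $w^{(0)}=0$.
\end{theorem}

When $E=A$, the value of $\mu$ in \eqref{eq:old} satisfies the matrix inequality in the theorem. In the omitted cases, $a\le1$ or $\mu=1$, we have $w^{(k_0+1)}=\hat w$.

\begin{remark}[\textbf{Comparison with \eqref{eq:old}}]
The proof shows that $\theta>\pi/(2a-1)$. Hence $2\sin(\theta/2)>1/a$, and $q_a(\mu)$ is always strictly below the constant in \eqref{eq:old}. For small $a$ we have $q_2=1-\mu$, $\rho_2=(1-\mu)^2$ and $\rho_3=(1-\mu)^{3/2}$. As $a\to\infty$ with $\mu$ fixed, we have $a\theta\to\pi$, and together with Theorem \ref{thm:sharp}(b) this gives
$$
1-\bigg(\frac{a^2}{a^2+\mu}\bigg)^{1/2}\sim\frac{\mu}{2a^2},\qquad
1-q_a\sim\frac{\pi^2}{(1-\mu)^2}\cdot\frac{\mu}{2a^2},\qquad
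1-\rho_a\sim\frac{4\pi^2}{(1-\mu)^2}\cdot\frac{\mu}{2a^2}.
$$
\end{remark}

\begin{remark}[\textbf{Degenerate responses}]
When $E\ne\supp(\hat w)$, we have not proved \eqref{eq:rho}. However, \eqref{eq:lasso} and \eqref{eq:eig1} still apply. By Theorem \ref{thm:sharp}(b), they give the optimal exponent up to a factor $1+o(1)$ as $\mu\to0$ or $a\to\infty$, for every $y$.
\end{remark}

\section{Extensions and discussion}
\label{sec:extensions}

We have shown that a numerical radius controls coordinate descent over many cycles, and that equal correlations are exactly the worst case for its asymptotic rate on the lasso. We close with two extensions and some open questions.

\paragraph{Nonquadratic loss.}
For a general smooth loss, the rate of Theorem \ref{thm:main} holds locally. No smoothness of the penalties or identification of an active set is needed.

\begin{theorem}
\label{thm:loss}
Replace the squared loss in \eqref{eq:reg} by $f(Xw)$, where $f$ is convex and twice continuously differentiable. Suppose the iterates \eqref{eq:cd} converge to a solution $\hat w$, and that $\Sigma=X^T\nabla^2f(X\hat w)X\succ0$. Define $\kappa$ from this $\Sigma$ by \eqref{eq:kappa}, with $\tau=0$. Then $\limsup_k\|w^{(k)}-\hat w\|_2^{1/k}\le(\kappa/(\kappa+1))^{1/2}$.
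\end{theorem}

\paragraph{Proximal block updates.}
The proof of \eqref{eq:main} uses only the inclusion \eqref{eq:incl} below, for some splitting $\Sigma=D+L+L^T$ with $D\succ0$. It therefore covers cyclic proximal gradient updates in a block diagonal metric $B\succ D/2$. One replaces $D$ by $2B-D$ and $L$ by $L+D-B$ in \eqref{eq:kappa}.

\paragraph{Open questions.}
For a fixed design of full column rank, the best constant valid for all separable penalties lies between $\klin$ and $\kappa$, and we do not know its value. It would also be useful to extend Theorem \ref{thm:main} to growth measured from a set of solutions, as \citet{gladin2026} do for a single cycle.

\newpage
\begin{center}
{\LARGE Appendix: Proofs}
\end{center}
\renewcommand\thesection{A.\arabic{section}}
\renewcommand\theequation{A.\arabic{equation}}
\renewcommand\thelemma{A.\arabic{lemma}}
\setcounter{section}{0}
\setcounter{equation}{0}

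We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The blockwise change of variables $w\mapsto D^{1/2}w$ leaves $G_k$, $\|e_k\|_\Sigma$, $\kappa$, $\bar\kappa$ and $\spr(T)$ unchanged. Except in Section \ref{sec:pf_lasso}, we therefore assume that $D=I$.

\section{Proof of Theorem \ref{thm:main}}

We begin with an inequality for one cycle.

\begin{lemma}
\label{lem:basic}
For every $m\in[0,1]$ and $k\ge1$,
\begin{equation}
\label{eq:basic}
G_k-mG_{k-1}\le e_{k-1}^T\big(mI-(1-m)L\big)e_k-\half\|e_k\|^2-\frac m2\|e_{k-1}\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $h(w)=\sum_ih_i(w_i)$ and $\varphi(e)=h(\hat w+e)-h(\hat w)-\hat u^TXe$. As $X^T\hat u\in\partial h(\hat w)$, the convex function $\varphi$ is nonnegative, with $\varphi(0)=0$. Expanding the loss gives
\begin{equation}
\label{eq:gap}
G_k=\varphi(e_k)+\half\|e_k\|_\Sigma^2.
\end{equation}
The optimality condition for \eqref{eq:cd} is $X_i^Tu_i^{(k)}\in\partial h_i(w_i^{(k)})$. Subtracting $X_i^T\hat u$ and stacking the blocks,
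\begin{equation}
\label{eq:incl}
g_k:=-(D+L)e_k-L^Te_{k-1}\in\partial\varphi(e_k).
\end{equation}
By convexity, $\varphi(me_{k-1})\le m\varphi(e_{k-1})$, so
$$
\varphi(e_k)-m\varphi(e_{k-1})\le g_k^T(e_k-me_{k-1}).
$$
Since $D=I$ and $2e^TLe=\|e\|_\Sigma^2-\|e\|^2$, the right side equals
$$
-\half\big(\|e_k\|_\Sigma^2+\|e_k\|^2\big)+\frac m2\big(\|e_{k-1}\|_\Sigma^2-\|e_{k-1}\|^2\big)+e_{k-1}^T\big(mI-(1-m)L\big)e_k.
$$
Now use \eqref{eq:gap}.
\end{proof}

For our choice of $m$, the right side of \eqref{eq:basic} may be positive in some cycles. The next lemma shows that such increases cannot accumulate. It uses the following theorem of \citet{ando1973}: a square complex matrix $K$ satisfies $|v^*Kv|\le v^*v$ for all complex $v$ if and only if there is a Hermitian $Z$ with $\big(\begin{smallmatrix}I+Z&K\\K^*&I-Z\end{smallmatrix}\big)\succeq0$.

\begin{lemma}
\label{lem:bounded}
Let $N\succ0$ and $K$ be real $p\times p$ matrices with $|v^*Kv|\le v^*Nv$ for all $v\in\C^p$. Let $r\in(0,1)$ and
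$$
Q(x)=\frac{(1+r^2)\|x\|_N^2-2r\,x^TKx}{2(1-r^2)}.
$$
Suppose that $\Phi_k\in\R$ and $x_k\in\R^p$ satisfy $\Phi_k\ge Q(x_k)$ for $k\ge0$, and
\begin{equation}
\label{eq:step}
\Phi_k-\Phi_{k-1}\le x_{k-1}^TKx_k-\half\|x_k\|_N^2-\half\|x_{k-1}\|_N^2,\quad k\ge1.
\end{equation}
Then $\Phi_k\le14\,\Phi_0$ for all $k$.
\end{lemma}

\begin{proof}
Apply Ando's theorem to $N^{-1/2}KN^{-1/2}$ and take real parts. This gives a real symmetric $Z$ with $\big(\begin{smallmatrix}N+Z&K\\K^T&N-Z\end{smallmatrix}\big)\succeq0$. Factoring this matrix gives real matrices $B_1,B_2$ with
$$
B_1^TB_1=N+Z,\qquad B_2^TB_2=N-Z,\qquad B_1^TB_2=K.
$$
Put $\sigma=\sqrt{1-r^2}$, $\psi_k=\Phi_k-Q(x_k)\ge0$, and
$$
\alpha_k=(B_1-rB_2)x_k/\sigma,\qquad\beta_k=(B_2-rB_1)x_k/\sigma,\qquad\xi_k=B_2x_k-B_1x_{k-1}.
$$
Expanding the squares shows that
$$
\|\alpha_k\|^2+\|\beta_k\|^2=4Q(x_k),\qquad\|\alpha_k\|^2-\|\beta_k\|^2=2x_k^TZx_k,
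$$
and that the right side of \eqref{eq:step} equals $\half(x_{k-1}^TZx_{k-1}-x_k^TZx_k-\|\xi_k\|^2)$. Hence the quantity $2\Phi_k+x_k^TZx_k=2\psi_k+\|\alpha_k\|^2$ decreases by at least $\|\xi_k\|^2$ at step $k$.

Let $\nu=2\sqrt{\Phi_0}$, so that $\nu^2=4\psi_0+\|\alpha_0\|^2+\|\beta_0\|^2$, and let $S_k=(\sum_{j=1}^k\|\xi_j\|^2)^{1/2}$. We have shown that
\begin{equation}
\label{eq:storage}
2\psi_k+\|\alpha_k\|^2+S_k^2\le\nu^2,\quad k\ge0.
\end{equation}
It remains to bound $\beta_k$. The vectors $c_k=\sigma B_2x_k=\beta_k+r\alpha_k$ satisfy $\|c_0\|\le2\nu$ and
$$
c_k=rc_{k-1}+\sigma^2\alpha_{k-1}+\sigma\xi_k.
$$
Unrolling this recursion, and using \eqref{eq:storage} and Cauchy--Schwarz,
$$
\|c_k\|\le2\nu r^k+(1+r)(1-r^k)\nu+\sigma\sum_{j=1}^kr^{k-j}\|\xi_j\|\le2\nu+S_k.
$$
Thus $\|\beta_k\|\le2\nu+S_k+\|\alpha_k\|$. By the triangle inequality in $\R^3$ and \eqref{eq:storage},
$$
2\sqrt{\Phi_k}=\big(4\psi_k+\|\alpha_k\|^2+\|\beta_k\|^2\big)^{1/2}
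\le2\nu+\big(4\psi_k+3\|\alpha_k\|^2+2S_k^2\big)^{1/2}\le(2+\sqrt3)\nu.
$$
The lemma follows because $(2+\sqrt3)^2<14$.
\end{proof}

We now prove the theorem. If $\kappa=0$, then $v^*Lv=0$ for all complex $v$, so $L=0$, and \eqref{eq:basic} with $m=0$ gives $G_k=0$ for $k\ge1$. Otherwise, set
$$
m=\frac\kappa{\kappa+1},\qquad\eta=\tau(1-m),\qquad\gamma=\bigg(\frac m{1-\eta}\bigg)^{1/2}=\bigg(\frac{\kappa}{\kappa+1-\tau}\bigg)^{1/2},\qquad r=\gamma(1-\eta).
$$
We will apply Lemma \ref{lem:bounded} with
\begin{gather*}
K=\frac{mI-(1-m)L}{\gamma},\qquad N=\frac{(1-\eta)I+(I+\eta M)}2,\\
x_k=\gamma^{-k}e_k,\qquad\Phi_k=\gamma^{-2k}\Big((1-\eta)G_k+\frac\eta4\|e_k\|_{I+M}^2\Big).
\end{gather*}
There are three hypotheses to check.

First, let $v\in\C^p$ be a unit vector, and put $\ell=v^*Lv$ and $s=v^*\Sigma v=1+2\re\ell$. Then
\begin{equation}
\label{eq:disc}
|m-(1-m)\ell|^2=m-m(1-m)s+(1-m)^2|\ell|^2.
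\end{equation}
Since $|\ell|^2\le\kappa(s+\tau v^*Mv)$ and $(1-m)\kappa=m$, this is at most $m(1+\eta v^*Mv)$. By the arithmetic-geometric mean inequality,
$$
|v^*Kv|^2\le(1-\eta)(1+\eta v^*Mv)\le(v^*Nv)^2.
$$

Second, combining \eqref{eq:basic} with $\eta G_k\ge\frac\eta2\|e_k\|_M^2$ gives
\begin{equation}
\label{eq:withgrowth}
(1-\eta)(G_k-\gamma^2G_{k-1})\le\gamma\,e_{k-1}^TKe_k-\half\|e_k\|_{I+\eta M}^2-\frac{\gamma^2(1-\eta)}2\|e_{k-1}\|^2.
\end{equation}
Add $\frac\eta4(\|e_k\|_{I+M}^2-\gamma^2\|e_{k-1}\|_{I+M}^2)$ to both sides and divide by $\gamma^{2k}$. The result is \eqref{eq:step}.

Third, we have $r^2=m(1-\eta)\in(0,1)$ and $2r\,e^TKe=(1-\eta)\big((1+m)\|e\|^2-(1-m)\|e\|_\Sigma^2\big)$. Substituting in the definition of $Q$,
\begin{equation}
\label{eq:Q}
Q(e)=\frac\eta4\|e\|_{I+M}^2+\frac{1-\eta}2\cdot\frac{(1-m)\|e\|_\Sigma^2+\eta m\|e\|_M^2}{(1-m)+\eta m}.
\end{equation}
Both $\|e_k\|_\Sigma^2$ and $\|e_k\|_M^2$ are at most $2G_k$, so $Q(x_k)\le\Phi_k$.

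Lemma \ref{lem:bounded} now gives $(1-\eta)G_k\le14\gamma^{2k}\Phi_0$. If $\tau=0$, then $\eta=0$ and $\Phi_0=G_0$, which proves the bound with constant 14.

For general $\tau$, apply \eqref{eq:kappa} to a real unit vector $v$ to get $(1-s)^2\le4\kappa(s+\tau v^TMv)$. Hence $1\le(4\kappa+2)(s+\tau v^TMv)$, and so
$$
\|e_0\|^2\le(4\kappa+2)\|e_0\|_{\Sigma+\tau M}^2\le3(4\kappa+2)G_0.
$$
Also $\eta(4\kappa+2)=4\tau-2\eta\le2(1-\eta)$ and $\eta\le1-\eta$. Therefore $\Phi_0\le(1+\frac32+\half)(1-\eta)G_0$, which proves \eqref{eq:main}.

Finally, suppose $L\ne0$, and let the unit vector $v$ attain $\kappa>0$. The maximum defining $\bar\kappa$ is the same over real and complex vectors, and $|v^*Lv|\le\|Lv\|$. Equality would make $v$ an eigenvector of $L$ with a nonzero eigenvalue, which is impossible because $L$ is nilpotent. Hence $\kappa<\bar\kappa$. \qed

\medskip
The same computation recovers \eqref{eq:onecycle} for all separable penalties. With $\bar\kappa$ in place of $\kappa$, the expansion \eqref{eq:disc} applied to $\|(mI-(1-m)L)e\|^2$ gives $\|Ke\|^2\le(1-\eta)\|e\|_{I+\eta M}^2$. The right side of \eqref{eq:withgrowth} is then nonpositive.

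\section{Proof of Theorem \ref{thm:eig}}

Put $t=1-\mu$. The matrix $(\Sigma-\mu I)/t$ is positive semidefinite with identity diagonal blocks. Thus
\begin{equation}
\label{eq:lift}
\Sigma=\mu I+tU^TU,\qquad U=[U_1,\ldots,U_d],\qquad U_i^TU_i=I.
\end{equation}
For a unit vector $v\in\C^p$, set $V_i=U_iv_i$. Then $V=(V_1,\ldots,V_d)$ is also a unit vector. Let $J$ be the $d\times d$ matrix with ones strictly below the diagonal and zeros elsewhere, and let $P=I-\mathbf1\mathbf1^T/d$. We let these matrices act on the block index of $V$. With $\beta=\|(I-P)V\|$, we have
$$
v^*Lv=tV^*JV,\qquad v^*\Sigma v=\mu+td\beta^2.
$$

If $\zeta\ne1$ is a $d$th root of unity, summing a geometric series shows that $(\zeta^j)_{j=1}^d$ is an eigenvector of $PJP$ with eigenvalue $1/(\zeta-1)$. These vectors form an orthogonal basis of the range of $P$. Hence $PJP$ is normal, and
\begin{equation}
\label{eq:PJP}
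\alpha:=\|PJP\|=\frac1{2\sin(\pi/d)}.
\end{equation}
Further, $\|J(I-P)\|=\|J\mathbf1\|/\sqrt d\le d/\sqrt3$ and $\|(I-P)JP\|=\|PJ^T\mathbf1\|/\sqrt d\le d/\sqrt{12}$. These two bounds sum to less than $d$. The decomposition $J=PJP+J(I-P)+(I-P)JP$ and Cauchy--Schwarz now give
$$
|V^*JV|^2\le(\alpha+d\beta)^2\le\Big(\frac{\alpha^2}\mu+\frac dt\Big)(\mu+td\beta^2).
$$
Multiplying by $t^2$ proves \eqref{eq:eig1}.

For \eqref{eq:eig2}, let $S=(L-L^T)/2$. Its diagonal blocks vanish and its other blocks have norm at most $1/2$, so $\|S\|\le(d-1)/2$. Multiplying the unit vector $v$ by a phase, we may write $v=x+\iu x'$ with $x,x'$ real and orthogonal. With $s=v^*\Sigma v\in[\mu_1,d]$,
$$
|v^*Lv|^2=\frac{(s-1)^2}4+4(x^TSx')^2\le\frac{1+s^2}4+(d-1)^2\|x\|^2\|x'\|^2.
$$
The Rayleigh quotients of $\Sigma$ at two orthogonal vectors sum to at least $\mu_1+\mu_2$. Hence
$$
s=\|x\|_\Sigma^2+\|x'\|_\Sigma^2\ge\mu_2\min\{\|x\|^2,\|x'\|^2\}\ge\mu_2\|x\|^2\|x'\|^2.
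$$
It follows that $\kappa\le1/(4\mu_1)+d/4+(d-1)^2/\mu_2$. Since $\Sigma$ has trace $p$, we have $\mu_2\le2$, and so the last two terms sum to at most $d^2/\mu_2$. \qed

\section{Proof of Theorem \ref{thm:sharp}}
\label{sec:pf_sharp}

\paragraph{Part (a).}
Write $\Sigma_0=I+L_0+L_0^T$, so that $L=(1-\epsilon)L_0$. The compression of $L_0$ to the null space $\mathcal N$ of $\Sigma_0$ has the form $-I/2+S$, with $S$ skew-symmetric. The maximum of $|v^*L_0v|^2$ over complex unit vectors in $\mathcal N$ is therefore $\nu=1/4+\|S\|^2$. We have
$$
\epsilon\kappa=\max_{\|v\|=1}\frac{(1-\epsilon)^2|v^*L_0v|^2}{1+(1-\epsilon)v^*\Sigma_0v/\epsilon}.
$$
Consider a convergent sequence of maximizers as $\epsilon\to0$. If the limit is outside $\mathcal N$, the quotient tends to 0. Otherwise its upper limit is at most $\nu$. Thus $\limsup\epsilon\kappa\le\nu$.

Next, $z=1-\epsilon\xi$ is an eigenvalue of $T$ if and only if the matrix
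$$
z(I+L)+L^T=(1-\epsilon)\Sigma_0+\epsilon\big(I-\xi(I+L)\big)
$$
is singular. Write this matrix in an orthonormal basis adapted to $\mathcal N\oplus\mathcal N^\perp$, and divide the rows belonging to $\mathcal N$ by $\epsilon$. Its determinant then converges, locally uniformly in $\xi$, to
$$
\det\big(I-\xi(I/2+S)\big)\,\det\big(\Sigma_0|_{\mathcal N^\perp}\big).
$$
This nonzero polynomial has the root $(1/2+\iu\|S\|)^{-1}$, whose real part is $1/(2\nu)$. By Hurwitz's theorem, $T$ has an eigenvalue with $1-|z|^2=(1+o(1))\epsilon/\nu$. Hence $\liminf\epsilon\klin\ge\nu$. As $\klin\le\kappa$, both $\epsilon\klin$ and $\epsilon\kappa$ tend to $\nu$.

\paragraph{Part (b).}
For $\mu\to0$, apply the preceding argument with $\Sigma_0=\mathbf1\mathbf1^T$ and $\epsilon=\mu$. Here $\nu=1/(4\sin^2(\pi/d))$ by \eqref{eq:PJP}, as required.

For $d\to\infty$, put $t=1-\mu$ and
\begin{equation}
\label{eq:poly}
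b(x)=1+t(x+\cdots+x^{d-1}),\qquad\text{so that}\qquad(1-x)b(x)=1-\mu x-tx^d.
\end{equation}
For $\Sigma=\Sigma_{d,\mu}$ and $v_j=x^{-j}$, the $i$th entry of $(I+L+x^dL^T)v$ is $x^{-i}b(x)$. So every root $x$ of $b$ gives an eigenvalue $z=x^{-d}$ of $T$; this description of the spectrum is due to \citet{sun2021}. Near $s=0$, define
$$
\psi(s)=\log\frac t{1-\mu e^{-s}}=-\frac\mu ts+\frac\mu{2t^2}s^2+O(|s|^3).
$$
For large $d$, the map $s\mapsto(2\pi\iu+\psi(s))/d$ is a contraction of a small fixed disc about 0. Its fixed point satisfies $s=2\pi\iu/d+O(d^{-2})$. Then $x=e^{-s}\ne1$ is a root of $b$ by \eqref{eq:poly}, and $\log|z|=d\,\re s$. Taking real parts in $ds=2\pi\iu+\psi(s)$ gives
$$
(d+\mu/t)\,\re s=-\frac{2\pi^2\mu}{t^2d^2}+O(d^{-3}).
$$
Hence $\klin\ge(1+o(1))\,t^2d^2/(4\pi^2\mu)$, which matches the upper bound \eqref{eq:eig1}.

\paragraph{Part (c).}
Let $v\in\R^d$ have its first $d/2$ entries equal to $d^{-1/2}$ and the others equal to $-d^{-1/2}$. Set
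$$
\epsilon=\frac1{8d^2},\qquad c=\frac{(1/2-\epsilon)d}{d-1},\qquad\Sigma=\half\mathbf1\mathbf1^T+(c+\epsilon)I-c\,vv^T.
$$
This matrix has unit diagonal. We have $\Sigma v=\epsilon v$, and all other eigenvalues are at least $c+\epsilon\ge1/2$. So \eqref{eq:eig2} gives $\kappa\le4d^2$. On the other hand, $\sum_jv_j=0$ and $\sum_jjv_j=-d^{3/2}/4$, so
$$
\mathbf1^TLv=\half\sum_j(d-j)v_j-\frac cd\sum_i(i-1)v_i=\Big(\half+\frac cd\Big)\frac{d^{3/2}}4.
$$
Therefore $\|Lv\|^2\ge(\mathbf1^TLv)^2/d\ge d^2/64$, and $\bar\kappa\ge d^2/(64\epsilon)=d^4/8$. \qed

\section{Proof of Theorem \ref{thm:lasso}}
\label{sec:pf_lasso}

For the lasso, $\lambda|\hat w_i|=\hat w_iX_i^T\hat u$. The function $\varphi$ in \eqref{eq:gap} is therefore
\begin{equation}
\label{eq:philasso}
\varphi(w-\hat w)=\sum_i\big(\lambda|w_i|-w_iX_i^T\hat u\big)\ge\sum_i\delta_i|w_i-\hat w_i|,
\end{equation}
where we used that $\hat w_i=0$ when $\delta_i>0$. Since $\varphi(e_k)\le G_k\le G_0$, we get
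$$
\sum_i\delta_i^2(w_i^{(k)}-\hat w_i)^2\le\varphi(e_k)^2\le G_0\,\varphi(e_k).
$$
By \eqref{eq:gap}, the stated $M$ is a growth matrix. If $v^TMv=0$, then $v$ is supported on $E$ and $Xv=0$, so $v=0$. Thus $M\succ0$, and Theorem \ref{thm:main} applies. In particular $G_k\to0$ and $e_k\to0$.

Suppose $2G_{k-1}<\Delta^2$. No coordinate update increases $F$, so $\|u_i^{(j)}-\hat u\|<\Delta$ for all $i$ and all $j\ge k$. For $i\notin E$ this gives $|X_i^Tu_i^{(j)}|<\lambda$, and hence $w_i^{(j)}=0$. For $i\in E$ it gives $X_i^Tu_i^{(j)}\ne-X_i^T\hat u$, and hence $w_i^{(j)}X_i^T\hat u\ge0$. Therefore $k_0\le k$.

From $w^{(k_0)}$ onward, the iterates are those of coordinate descent for the lasso with design $X_E$, whose solution is $\hat w_E$. Also, by \eqref{eq:philasso}, $\varphi(e_k)=0$ for $k\ge k_0$, so that
\begin{equation}
\label{eq:gapnorm}
G_k=\half\|e_k\|_\Sigma^2,\quad k\ge k_0.
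\end{equation}
Theorem \ref{thm:main} for $X_E$, with $\tau=0$, now gives \eqref{eq:lasso}. \qed

\section{Proof of Theorem \ref{thm:opt}}

By the last paragraph, we may discard the columns outside $E$. After normalization, $d=a$ and $\Sigma$ has the form \eqref{eq:lift}, with unit vectors $U_i$ and $t=1-\mu$.

\paragraph{The one-cycle constant.}
For $v\in\R^a$, let $s_i=\sum_{j\le i}U_jv_j$, with $s_0=0$. Then $(Lv)_i=tU_i^Ts_{i-1}$, so $\|Lv\|^2\le t^2\sum_{i=1}^{a-1}\|s_i\|^2$. Minimizing over $s_a$ shows that
$$
v^T\Sigma v=\mu\sum_{i=1}^a\|s_i-s_{i-1}\|^2+t\|s_a\|^2\ge\mu\bigg(\sum_{i=1}^{a-1}\|s_i-s_{i-1}\|^2+t\|s_{a-1}\|^2\bigg),
$$
with equality when $s_a=\mu s_{a-1}$. The form in parentheses is given by the tridiagonal matrix of order $a-1$ with diagonal $(2,\ldots,2,2-\mu)$ and off-diagonal entries $-1$.

The function $\sin(a\theta)-\mu\sin((a-1)\theta)$ is positive at $\pi/(2a-1)$ and negative at $\pi/a$, so it has a root between them. For any root in $(0,\pi/a)$, the vector $(\sin j\theta)_{j=1}^{a-1}$ is a positive eigenvector of the tridiagonal matrix, with eigenvalue $4\sin^2(\theta/2)$. By the Perron--Frobenius theorem this is the smallest eigenvalue, which also shows that $\theta$ is unique. We conclude that
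$$
\bar\kappa\le\frac{t^2}{4\mu\sin^2(\theta/2)},\qquad\text{that is,}\qquad\frac{\bar\kappa}{\bar\kappa+1}\le q_a(\mu)^2.
$$
Together with \eqref{eq:onecycle} and \eqref{eq:gapnorm}, this proves \eqref{eq:q}. For $\Sigma_{a,\mu}$ we can take $U_j=1$ and $s_j=\sin j\theta$, and every step is an equality. By \eqref{eq:xz}, $\|T\|_\Sigma=q_a(\mu)$ for this design.

\paragraph{The asymptotic constant.}
Let $b$ be the polynomial \eqref{eq:poly} with $d=a$. Let $R$ be the smallest modulus of its roots, so that $\rho_a(\mu)=R^{-a}$. Put $\omega=e^{2\pi\iu/a}$, and let $\mathcal P(x)$ be the convex hull of $b(x),b(\omega x),\ldots,b(\omega^{a-1}x)$.

\begin{lemma}
\label{lem:polygon}
If $|x|<R$, then $0\notin\mathcal P(x)$.
\end{lemma}

\begin{proof}
For $a=2$ we have $R=1/t$, and both $1\pm tx$ have positive real part. Assume $a\ge3$.

Let $x_1,\ldots,x_{a-1}$ be the roots of $b$. On the disc $|x|<R$, the function $\vartheta(x)=\sum_j\mathrm{Arg}(1-x/x_j)$ is a continuous argument of $b(x)$. For $|u|<1$,
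$$
\frac{d}{d\phi}\mathrm{Arg}(1-ue^{\iu\phi})=1-\re\frac1{1-ue^{\iu\phi}}<\half.
$$
Hence $\chi(x)=\vartheta(\omega x)-\vartheta(x)$ satisfies
\begin{equation}
\label{eq:angle}
\chi(x)\le\frac{a-1}2\cdot\frac{2\pi}a<\pi,\qquad\sum_{j=0}^{a-1}\chi(\omega^jx)=0.
\end{equation}

Suppose the lemma is false, and choose $x$ of smallest modulus with $0\in\mathcal P(x)$. Then $0<|x|<R$. For $|x'|<|x|$, the segment from $b(x')$ to $b(\omega x')$ avoids 0, so $\chi(x')\ne\pm\pi$. Since $\chi(0)=0$, continuity gives $|\chi(\omega^jx)|\le\pi$ for all $j$. By minimality, 0 is not an interior point of $\mathcal P(x)$.

We claim that $|x|>1$. If $x^a=1$, the values $b(\omega^jx)$ are $\mu$ and $\mu+ta$, which are positive. So $x^a\ne1$, and
\begin{equation}
\label{eq:mobius}
b(\omega^jx)=\mu+\frac{t(1-x^a)}{1-\omega^jx}.
\end{equation}
If $|x|\le1$, each number $b(\omega^jx)/(1-x^a)=\mu/(1-x^a)+t/(1-\omega^jx)$ has positive real part, which contradicts $0\in\mathcal P(x)$. This proves the claim.

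By \eqref{eq:mobius}, the points $b(\omega^jx)$ are the images of the points $\omega^jx$ under the M\"obius map $u\mapsto\mu+t(1-x^a)/(1-u)$. Its pole lies inside the circle $|u|=|x|$, so it maps this circle onto a circle and reverses the orientation. Thus $\mathcal P(x)$ is a nondegenerate convex polygon, with vertices $b(\omega^jx)$, $j=0,\ldots,a-1$, in clockwise order.

No vertex is 0, because $|x|<R$. So 0 lies in the relative interior of one edge, and $\chi(\omega^jx)=\pm\pi$ for that edge. Every other edge is seen from 0 under a signed angle in $(-\pi,0)$. This angle equals the corresponding value of $\chi$, as the two agree modulo $2\pi$ and $|\chi|\le\pi$. Since the values of $\chi$ sum to zero, the value for the edge containing 0 must be $+\pi$. This contradicts \eqref{eq:angle}.
\end{proof}

Let $z\ne0$ be an eigenvalue of $T$ with eigenvector $v$, and choose $x$ with $x^a=1/z$. Then $(I+L+x^aL^T)v=0$. Put $W_j=x^jU_jv_j$ for $j=1,\ldots,a$, and extend this sequence with period $a$. Multiplying the $i$th equation by $|x|^{2i}\bar v_i$ gives
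$$
\|W_i\|^2+t\sum_{l=1}^{a-1}x^l\,W_i^*W_{i-l}=0,\quad i=1,\ldots,a.
$$
Sum over $i$ and substitute the discrete Fourier expansion $W_i=\sum_{j=0}^{a-1}\omega^{-ij}\widehat W_j$. The result is
$$
\sum_{j=0}^{a-1}\|\widehat W_j\|^2\,b(\omega^jx)=0.
$$
The weights are not all zero, so $0\in\mathcal P(x)$. Lemma \ref{lem:polygon} gives $|x|\ge R$, and hence $\spr(T)\le\rho_a(\mu)$. Equality holds for $\Sigma_{a,\mu}$, by the eigenvectors exhibited after \eqref{eq:poly}.

If $E=\supp(\hat w)$, then for large $k$ every coordinate of $w^{(k)}$ in $E$ has the same nonzero sign as in $\hat w$. Then $g_k=0$ in \eqref{eq:incl}, that is, $e_k=Te_{k-1}$. This proves \eqref{eq:rho}.

\paragraph{Attainment.}
Take $n=p=a$ and $X=\Sigma_{a,\mu}^{1/2}$. Let $\Pi$ be the spectral projection of $T$ for an eigenvalue of modulus $\rho_a(\mu)$. Choose a real vector $w^\circ$ with no zero entry and $\Pi w^\circ\ne0$, and set $y=Xw^\circ$. Fix $r>0$ such that the closed $\Sigma$-ball of radius $2r$ about $w^\circ$ lies in an open orthant.

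As $\lambda\to0$ we have $\hat w\to w^\circ$. So for small $\lambda$, the ball $\mathcal B=\{w:\|w-\hat w\|_\Sigma\le r\}$ lies in that orthant, on which $F(w)-F(\hat w)=\half\|w-\hat w\|_\Sigma^2$. A coordinate minimization of this quadratic from a point of $\mathcal B$ stays in $\mathcal B$, and by convexity it is also the lasso update. Thus $e_{k+1}=Te_k$ once the iterates are in $\mathcal B$. Starting in $\mathcal B$ along a direction that attains $\|T\|_\Sigma$ gives $k_0=0$ and equality in \eqref{eq:q}.

Now start from $w^{(0)}=0$, and fix $k$ with $\|T^kw^\circ\|_\Sigma<r$. Soft-thresholding is jointly continuous in its argument and its threshold, so $e_k\to-T^kw^\circ$ as $\lambda\to0$. For small $\lambda$ we therefore have $w^{(k)}\in\mathcal B$ and $\Pi e_k\ne0$. This gives equality in \eqref{eq:rho}. \qed

\section{Proof of Theorem \ref{thm:loss}}

Put $\hat u=-\nabla f(X\hat w)$, define $\varphi$ as in Lemma \ref{lem:basic}, and now take \eqref{eq:gap} as the definition of $G_k$. By Taylor expansion of $\nabla f$, the inclusion \eqref{eq:incl} holds after adding a term $o(\|e_k\|+\|e_{k-1}\|)$ to $g_k$. Hence \eqref{eq:basic} holds up to an error $o(\|e_k\|^2+\|e_{k-1}\|^2)$.

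Fix $m\in(\kappa/(\kappa+1),1)$, and let $r=\sqrt m$ and $K=(mI-(1-m)L)/r$. By \eqref{eq:disc} and compactness, there is $c\in(0,1)$ with $|v^*Kv|\le c\,v^*v$ for all complex $v$. Take $N=cI$, $x_k=r^{-k}e_k$ and $\Phi_k=m^{-k}G_k$. For large $k$, the slack $1-c$ absorbs the error, so \eqref{eq:step} holds. Moreover $Q(x_k)\le\half\|x_k\|_\Sigma^2\le\Phi_k$, by \eqref{eq:Q} with $\eta=0$ and the fact that $N\preceq I$. Lemma \ref{lem:bounded}, applied from a large index onward, gives $\|e_k\|_\Sigma^2=O(m^k)$. Letting $m$ decrease to $\kappa/(\kappa+1)$ completes the proof. \qed

\end{document}
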